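# A recursive quadratic programming algorithm that matches the sample average approximation on degenerate analytic stochastic programs

Claude

*Autonomous unpublished manuscript*

A stochastic approximation algorithm is constructed for problems whose objective and constraints are analytic expectations. Each iteration uses one observation of first-order data and one quadratic subproblem. The observations are assumed bounded and Lipschitz, and the algorithm starts near a bounded feasible set on which the Mangasarian–Fromovitz condition holds. With probability one the iterates approach the Kuhn–Tucker set, and their mean residual after $N$ iterations is at most of order $N^{-1/2}$, up to a logarithmic factor. If the limit is an isolated Kuhn–Tucker point, the output satisfies the Kuhn–Tucker conditions of the sample average problem with error $o(N^{-1/2})$. If the noise is also nondegenerate, the output is asymptotically equivalent, in probability, to an exact Kuhn–Tucker point of that problem. Convexity, second-order conditions, strict complementarity and uniqueness of multipliers are not assumed.

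## 1. Introduction

Let $\theta$ be a random parameter, and let $f(\cdot,\theta)$ and $g_i(\cdot,\theta)$, $i=1,\dots,m$, be differentiable real functions of $x\in R^n$. We study the problem

$$\begin{aligned}&\text{minimize } F(x)=Ef(x,\theta)\\ &\text{subject to}\\ &\qquad G_i(x)=Eg_i(x,\theta)\le 0,\quad i=1,\dots,m_0,\\ &\qquad G_i(x)=Eg_i(x,\theta)=0,\quad i=m_0+1,\dots,m.\end{aligned}\tag{1.1}$$

Independent samples $\theta^1,\dots,\theta^N$ can be used in two ways. The sample average approximation (SAA) stores them and solves (1.1) with means in place of expectations. Stochastic approximation uses each sample once and discards it. The basic question is whether the second way has to lose accuracy.

For unconstrained problems with a positive definite Hessian it does not [16]. For constrained problems, Ruszczyński [19] fed recursively averaged gradients into the quadratic subproblems of the linearization method [18] and proved convergence to the Kuhn–Tucker set. His theorem gives no rate. It needs deterministic constraints, linear independence of active gradients, and a filter gain above an unknown constant. Asymptotically efficient methods were later obtained in [6, 9] and, for recursive quadratic programming with gradient averaging, in [11]. These results concern deterministic constraints. They assume strict complementarity, linear independence and second-order sufficiency, or geometric counterparts of these conditions.

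Outside this regular case the SAA behaves quite differently. Its limit law need not be normal [12, 20], and its rate need not be $N^{-1/2}$. For $f=x^4/4-\theta x$ with $E\theta=0$, for instance, the SAA solution is the cube root of the sample mean.

Our aim is a single recursion that reproduces the SAA without knowing which kind of degeneracy is present. Suppose that $F$ and $G$ are analytic and that the observations are bounded and Lipschitz in $x$. Suppose also that the algorithm starts near a bounded feasible set on which the Mangasarian–Fromovitz condition holds. We prove the following.

- With probability one, all accumulation points are Kuhn–Tucker points, and the mean residual of the first $N$ iterates is $O(N^{-1/2}\log^{11}N)$.
- If an accumulation point $x^*$ is an isolated Kuhn–Tucker point, the output $\hat x^N$ satisfies the Kuhn–Tucker conditions of the SAA problem for the same $N$ samples with error $O(N^{-1/2}/\log N)$.
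- If the noise at $x^*$ is also nondegenerate, the SAA problem has an exact Kuhn–Tucker point $x'$ with $|\hat x^N-x'|=o(|x'-x^*|+N^{-1/2})$, in probability.

For smooth nonconvex problems the best worst-case residual is of order $N^{-1/4}$, or $N^{-1/3}$ with mean-square Lipschitz samples [2]; see [1] for noisy constraints. There is no conflict, since our constants depend on the problem. The order $N^{-1/2}$ corresponds to the bound of [10], obtained without constraints, under a global Łojasiewicz inequality with known exponent, and with several evaluations of each sample.

Section 2 defines the algorithm. Section 3 contains the deterministic estimates and section 4 the stochastic ones. The theorems are proved in section 5.

We write $|\cdot|$ for Euclidean norms, $U_\delta(\cdot)$ for the closed $\delta$-neighborhood, and "wp1" for "with probability one". The letter $C$ denotes nonrandom constants that may depend on the problem. "For large $k$" means beyond an index that may be random.

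## 2. The algorithm and the assumptions

First-order data are triples $Z=(z,u,J)\in R^n\times R^m\times R^{m\times n}$. Put

$$\phi(x,\theta)=(\nabla f,\,g,\,\nabla g)(x,\theta),\qquad \Phi=(\nabla F,\,G,\,\nabla G),\qquad \Phi_N(x)=\frac1N\sum_{i=1}^N\phi(x,\theta^i).$$

Let $Q=\{u: u_i\le0 \text{ for } i\le m_0,\ u_i=0 \text{ for } i>m_0\}$ and let $Q^\circ$ be its polar cone. The constraint violation and the Kuhn–Tucker residual are

$$V(u)=\max\{0,u_1,\dots,u_{m_0},|u_{m_0+1}|,\dots,|u_m|\},$$

$$R(Z)=\inf\{|z+J^T\lambda|+|u-\bar u| : \bar u\in Q,\ \lambda\in Q^\circ,\ \langle\lambda,\bar u\rangle=0\}.$$

We use the subproblem of [18, 19]:

$$\text{minimize } \langle z,d\rangle+\tfrac12|d|^2\quad\text{subject to } u+Jd\in Q.\tag{2.1}$$

Its solution $d(Z)$ vanishes exactly when $Z$ satisfies the Kuhn–Tucker conditions.

Choose a closed ball $B$, a point $x^1\in B$ and numbers $\beta,\kappa>0$. Set

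$$L_k=\log(k+2),\qquad \varepsilon_k=k^{-1/2}L_k^{-1},\qquad q_k=\lceil L_k^2\rceil.$$

The algorithm stores $x^k$, an average $Z^k=(z^k,u^k,J^k)$, and a prediction $\bar v^k$ of the constraint values. The average $Z^1$ is arbitrary and $\bar v^1=u^1$. Iteration $k$ is

$$v^k=\begin{cases}\bar v^k&\text{if } |\bar v^k-u^k|\le\varepsilon_k,\\ u^k&\text{otherwise (a reset),}\end{cases}\tag{2.2}$$

$$Y^k=(z^k,v^k,J^k),\qquad d^k=d(Y^k),\tag{2.3}$$

$$x^{k+1}=x^k+s^k,\qquad s^k=\begin{cases}0&\text{if }|d^k|\le\varepsilon_k,\\ \beta d^k/(k|d^k|)&\text{otherwise,}\end{cases}\tag{2.4}$$

$$Z^{k+1}=Z^k+\frac1k\big(\omega_k\phi(y^k,\theta^k)-Z^k\big),\qquad \bar v^{k+1}=v^k+J^ks^k.\tag{2.5}$$

At a *null step*, $s^k=0$, we take $y^k=x^k$ and $\omega_k=1$. Otherwise we draw an independent $t_k$ from the arcsine law on $[-1,1]$ and take

$$y^k=x^k+\beta t_k\frac{s^k}{|s^k|},\qquad \omega_k=k\,\mathcal K_k\big(t_k,|s^k|/\beta\big)-(k-1)\,\mathcal K_k(t_k,0).\tag{2.6}$$

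Here $\mathcal K_k(t,\tau)=1+2\sum_{l=1}^{q_k}T_l(t)T_l(\tau)$, and $T_l$ are the Chebyshev polynomials. The output $\hat x^N$ is the iterate at the last null step $k\le N$, or $x^1$ if there is none.

Two rules complete the definition.

*Exact constraints.* Any constraint that does not depend on $\theta$ may be declared exact. Its entries in $Z^k$ and $\bar v^k$ are then set to their true values at $x^k$.

*Safeguard.* Suppose that (2.3) is inconsistent, or $V(v^k)>\kappa/2$, or the step (2.4) would leave $B$. Then (2.3)–(2.4) are suspended, and the iterates return to $x^1$ along a straight line by steps of length $\beta/k$. The last of these steps may be shorter or null. We call this a *retreat*.

Thus $Z^{k+1}$ is a weighted mean of all observations, and the weight (2.6) carries this mean from $x^k$ to $x^{k+1}$. Carrying an average by observing at a displaced point is an idea of [3, 4], where it is exact for quadratic objectives. It was combined with normalized steps in [5]. A version with two evaluations of each sample is studied in [14], and orthogonal polynomial kernels in stochastic search come from [17]. Rule (2.2) keeps the iterates from following every small fluctuation of $u^k$.

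Let $X_\kappa=\{x\in B:V(G(x))\le\kappa\}$, and let $X^*$ be the set of Kuhn–Tucker points of (1.1) in $B$. We assume:

(H1) $F$ and $G$ are real analytic on an open set containing $U_\beta(B)$;

(H2) the $\theta^k$ are independent copies of $\theta$, the map $\phi(\cdot,\theta)$ is bounded and Lipschitz on $U_\beta(B)$ uniformly in $\theta$, and $E\phi=\Phi$;

(H3) $X_\kappa$ lies in the interior of $B$ and $x^1\in X_{\kappa/4}$; at every $x\in X_\kappa$ the gradients of the equality constraints are linearly independent, and some $d$ satisfies $G(x)+\nabla G(x)d\in Q$ with all inequalities strict.

For small $\kappa$, the second part of (H3) follows from the Mangasarian–Fromovitz condition on the feasible set.

Theorem 2 needs one more assumption, at a point $x^*\in X^*$:

(H4) the range $\mathcal E$ of the covariance matrix of $\phi(x^*,\theta)$ contains all triples $(z,u,0)$ such that $u_i=0$ for the exact constraints.

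If all constraints are exact, as in [19], (H4) says that $\nabla f(x^*,\theta)$ has nonsingular covariance. Assumptions (H1)–(H3) are in force from now on.

## 3. Properties of the subproblems and of almost stationary points

LEMMA 1. *There are $\delta_0>0$ and $p\ge1$ with the following property. If $x\in X_\kappa$ and $|Z-\Phi(x)|\le\delta_0$, then (2.1) is consistent and its multipliers satisfy $\sum|\lambda_i|\le p-1$. For $d=d(Z)$ and $\Delta=pV(u)-\langle z,d\rangle$ we have*

$$\Delta\ge|d|^2+V(u)+\sum_{i\le m_0}\lambda_i\max(0,-u_i).\tag{3.1}$$

*For $0\le\tau\le1$ we have $V(u+\tau Jd)\le(1-\tau)V(u)$, and hence*

$$\tau\langle z,d\rangle+pV(u+\tau Jd)\le pV(u)-\tau\Delta.\tag{3.2}$$

Proof. Take the vector provided by (H3) at $x$. After a small change of the data and of the right-hand side, a small correction of this vector restores the equations and preserves the inequalities. By compactness we can choose $\delta_0$ so that, for all $Z$ in question and all $|b|\le\delta_0$, some $d_b$ with $|d_b|\le C$ satisfies $u+Jd_b+b\in Q$. The case $b=0$ gives consistency and $|d|\le C$.

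Every multiplier satisfies

$$z+d+J^T\lambda=0,\qquad \lambda\in Q^\circ,\qquad\langle\lambda,u+Jd\rangle=0.$$

If $\lambda\ne0$, take $b=\delta_0\lambda/|\lambda|$. From $\langle\lambda,u+Jd_b+b\rangle\le0$ we get $\delta_0|\lambda|\le\langle z+d,d_b-d\rangle\le C$, which determines $p$. The same conditions give $\Delta=|d|^2+pV(u)-\langle\lambda,u\rangle$, and (3.1) follows. The remaining assertion holds because $V$ is convex and $V(u+Jd)=0$. ∎

We call $Z$ *$(\sigma,\zeta)$-stationary* if there is $\lambda\in Q^\circ$ with $\sum|\lambda_i|\le p$ such that

$$|z+J^T\lambda|\le\sigma,\qquad V(u)\le\zeta,\qquad |u_i|\le\zeta\ \text{ whenever }\lambda_i\ne0.$$

In that case $R(Z)\le\sigma+\sqrt m\,\zeta$. A change of size $a$ in $(z,J)$ increases $\sigma$ by at most $(1+p)a$. A change of size $a$ in $u$ increases $\zeta$ by at most $a$.

LEMMA 2. *In the setting of Lemma 1, $Z$ is $(|d|,C|d|)$-stationary. If $d\ne0$ and $\sigma=\Delta/|d|$, then $\sigma\ge|d|$ and $V(u)\le\sigma^2$, and $Z$ is $(CM\sigma,\ \sigma^2+\sigma/M)$-stationary for every $M\ge1$.*

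Proof. The first assertion follows from the optimality conditions of (2.1). By (3.1), $\sigma\ge|d|$ and therefore $\Delta\le\sigma^2$. Replace by zero the inequality multipliers that do not exceed $M\sigma$. This changes $J^T\lambda$ by at most $CM\sigma$. For the remaining inequality multipliers, (3.1) gives $-u_i\le\sigma/M$. ∎

Fix $x^*\in X^*$. For $w=(w_z,w_u,w_J)$ define the perturbed functions

$$F_w(x)=F(x)+\langle w_z,x-x^*\rangle,\qquad G_w(x)=G(x)+w_u+w_J(x-x^*),$$

and let $\Phi_w=(\nabla F_w,G_w,\nabla G_w)$. Any data $Z$ at $x\in B$ equal $\Phi_w(x)$ for a unique $w$, and $|w|\le C|Z-\Phi(x)|$. The next lemma is a form of a principle from [8].

LEMMA 3. *Let $d=d(\Phi_w(x))$, and let $|x-x^*|$, $|w|$ and $|d|$ be sufficiently small. Then there are $\tilde x$ and $a$ with $|\tilde x-x|+|a|\le C|d|$ such that $\Phi_w(\tilde x)+(a,0,0)$ satisfies the Kuhn–Tucker conditions.*

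Proof. Write $\Phi_w(x)=(z,u,J)$, and put

$$P=F_w+pV(G_w),\qquad \Pi(h)=F_w(x)+\langle z,h\rangle+pV(u+Jh).$$

Then $|P(x+h)-\Pi(h)|\le C_1|h|^2$. From $pV(u+Jh)\ge\langle\lambda,J(h-d)\rangle$ we get $\Pi(h)\ge\Pi(d)-|d||h|$.

Let $\tilde x=x+h$ minimize $P+(C_1+1)|\cdot-x|^2$ on $B$. Comparison with $x+d$ gives $|h|^2-|d||h|\le(2C_1+1)|d|^2$. Thus $|h|\le C|d|$, and $\tilde x$ is interior to $B$.

Put $a=2(C_1+1)h$ and $d'=d(\Phi_w(\tilde x)+(a,0,0))$. By (3.1) and (3.2), the minimized function has derivative at most $-|d'|^2$ at $\tilde x$ in the direction $d'$. Hence $d'=0$. ∎

By (H1), the restrictions of $F$, $G$ and $\Phi$ to $B$ are globally subanalytic; we say *definable*. We use the standard properties of this class [7]: definable choice, curve selection, analytic cell decomposition, and piecewise monotonicity with a number of pieces bounded uniformly in definable families. Also, a definable function of $t>0$ that tends to zero with $t$ is $O(t^\nu)$ for some $\nu>0$.

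Suppose that $\Phi_w$ is $(\sigma,\zeta)$-stationary, with multiplier $\lambda$, at a point of a differentiable curve $x(t)$. At that point

$$\Big|\frac d{dt}F_w(x(t))\Big|\le\sigma|x'(t)|+p\sum_{i:\ \lambda_i\ne0}\Big|\frac d{dt}G_{w,i}(x(t))\Big|.\tag{3.3}$$

This yields a constrained version of the quantitative Sard theorem [21], by an argument modelled on [13].

LEMMA 4. *Let $|w|\le1$, and let $A$ be the set of $x\in B\cap U_\rho(x^*)$ at which $\Phi_w(x)$ is $(\sigma,\zeta)$-stationary. Then $F_w(A)$ is a union of at most $C$ points and intervals, of total length at most $C(\sigma\rho+\zeta)$. The constant does not depend on $w,\rho,\sigma,\zeta$.*

Proof. For $t\in F_w(A)$ choose, definably in $t$ and the parameters, a point $x(t)\in A$ with $F_w(x(t))=t$ and a corresponding multiplier $\lambda(t)$. The set $F_w(A)$ splits into at most $C$ points and open intervals with the following properties. On each interval $x(t)$ is smooth, all coordinates of $x(t)$ and $G_w(x(t))$ are monotone, and each $\lambda_i(t)$ vanishes either everywhere or nowhere. The left side of (3.3) equals one. Integration bounds the length of the interval by $2n\sigma\rho+2pm\zeta$. ∎

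LEMMA 5. (a) *For any $F^*\in R$ and $\eta>0$ there is $\delta>0$ such that, if $x\in B$, $\Phi(x)$ is $(\sigma,\zeta)$-stationary and $|F(x)-F^*|\le\delta$, then*

$$|F(x)-F^*|\le\eta\sigma+p(m+1)\zeta.$$

(b) *If $x^*$ is isolated in $X^*$, there are $\nu\in(0,1]$ and a closed ball $U\subset X_\kappa$ centered at $x^*$ such that $|x-x^*|\le C\sigma^\nu$ whenever $x\in U$ and $\Phi(x)$ is $(\sigma,\sigma)$-stationary.*

Proof. (a) Suppose not. Curve selection gives a definable curve $(x,\lambda,\sigma,\zeta)(t)$ that violates the inequality and converges as $t\downarrow0$, with $F(x(t))\to F^*$. Then $\sigma(t),\zeta(t)\to0$. For small $t$ the curve has the properties listed in the previous proof, and $\sigma(t)$ is nondecreasing.

If $\lambda_i$ does not vanish, $G_i(x(t))$ is monotone and tends to zero, so its variation on $(0,t)$ is at most $\zeta(t)$. By (3.3),

$$|F(x(t))-F^*|\le\sigma(t)\int_0^t|x'|+pm\zeta(t).$$

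The integral tends to zero, which is a contradiction.

(b) Choose $U$ with $U\cap X^*=\{x^*\}$. A limit of $(\sigma,\sigma)$-stationary points, as $\sigma\to0$, belongs to $X^*$. The largest distance from $x^*$ of such a point in $U$ is therefore a definable function of $\sigma$ that tends to zero. ∎

## 4. Properties of the sequences $\{Z^k\}$ and $\{v^k\}$

Put $e^k=Z^k-\Phi(x^k)$ and

$$\varepsilon_k'=k^{-1/2}L_k^{-3/2},\qquad\gamma_k=k^{-1/2}L_k^{9/2},\qquad\Gamma_k=k^{-1/2}L_k^{11}.$$

A *block starting at $K$* is a set of consecutive integers with least element $K$, contained in $[K,K+KL_K^{-12}]$. The integers in $[K,2K]$ are covered by at most $CL_K^{12}$ blocks.

LEMMA 6. *Wp1, for large $K$ and all $k,l$ in a block starting at $K$,*

$$|e^k|\le C\gamma_k,\qquad |e^l-e^k|\le C\varepsilon_K'.$$

Proof. On $[0,\frac12]$ we have $|T_l'|\le2l$. Since $|s^k|\le\beta/k$, it follows that $|\omega_k|\le Cq_k^2\le CL_k^4$.

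Let $\mathcal F_k$ be the history before $t_k$ and $\theta^k$ are drawn. At a non-null step, orthogonality of the $T_l$ gives

$$E[\omega_kP(t_k)\mid\mathcal F_k]=kP(|s^k|/\beta)-(k-1)P(0)$$

for every polynomial $P$ of degree at most $q_k$. By (H1), the functions $t\mapsto\Phi(x+\beta th)$, with $x\in B$ and $|h|=1$, are holomorphic and uniformly bounded in a fixed ellipse with foci $\pm1$. By Bernstein's theorem, each is within $C\exp(-q_k/C)$ of such a polynomial on $[-1,1]$. Hence, at every step,

$$\omega_k\phi(y^k,\theta^k)=k\Phi(x^{k+1})-(k-1)\Phi(x^k)+\mu^k+b^k,$$

where

$$E[\mu^k\mid\mathcal F_k]=0,\qquad|\mu^k|\le CL_k^4,\qquad|b^k|\le Ck\exp(-q_k/C).$$

In the entries of exact constraints we set $\mu^k=b^k=0$. Now (2.5) gives

$$(k-1)e^k=\sum_{i<k}(\mu^i+b^i),\qquad\sum_i|b^i|\le C.\tag{4.1}$$

By Azuma's inequality and the Borel–Cantelli lemma, wp1 for large $N$,

$$\Big|\sum_{i=k}^{l}\mu^i\Big|\le CL_N^{9/2}\sqrt{l-k+1}\qquad\text{for all }k\le l\le N.\tag{4.2}$$

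This proves the first estimate. Within a block, (4.1) and (4.2) give $|e^l-e^k|\le CL_K^{-6}\gamma_K=C\varepsilon'_K$. ∎

LEMMA 7. *Wp1 there are finitely many retreats, and for large $k$*

$$x^k\in X_\kappa,\qquad |Y^k-\Phi(x^k)|\le C\gamma_k,\qquad\sum_{i\ge k}|v^i-\bar v^i|\le C\Gamma_k.$$

*For large $K$, a block starting at $K$ contains at most one reset.*

Proof. Since $|v^k-u^k|\le\varepsilon_k$, the bound on $Y^k$ follows from Lemma 6.

Let $k<l$ lie in a block, with no reset strictly between them. By (2.5),

$$\bar v^l-G(x^l)=v^k-G(x^k)+\sum_{i=k}^{l-1}O\big(|e^i||s^i|+|s^i|^2\big).$$

The sum is $O(\gamma_KL_K^{-12})$, so Lemma 6 yields

$$|(\bar v^l-u^l)-(v^k-u^k)|\le C\varepsilon_K'=o(\varepsilon_K).$$

Thus a reset at $k$ excludes another one in the same block. Taking $l=k+1$ shows that a reset at $l$ has size at most $C\varepsilon_l$. Summing over blocks, and then over dyadic intervals, gives the bound $C\Gamma_k$.

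Let $k$ be large and $V(v^k)\le\kappa/2$. Then $x^k\in X_\kappa$, the subproblem is consistent, and the step stays in $B$. A late retreat can therefore be caused only by $V(v^k)>\kappa/2$.

Outside retreats, $s^k=\tau d^k$ with $0\le\tau\le\beta/(k\varepsilon_k)\le1$. By Lemma 1,

$$V(v^{k+1})\le V(v^k)+Ck^{-2}+|v^{k+1}-\bar v^{k+1}|,$$

and these increments are summable. Every retreat ends, because $\sum1/k=\infty$. It ends at $x^1$, where $V(v^k)\le\kappa/4+C\gamma_k$. So a retreat that ends late enough is the last one. ∎

## 5. Convergence analysis

Fix a path on which Lemmas 6 and 7 hold, and consider only large $k$. Let $\sigma_k=0$ at null steps. At other steps let $\sigma_k$ be the number $\Delta/|d|$ computed from $Y^k$, so that $\sigma_k\ge|d^k|>\varepsilon_k$. By Lemmas 2 and 7,

$$\Phi(x^k)\ \text{ is }\ \big(C(\sigma_k+\gamma_k),\,C(\sigma_k+\gamma_k)\big)\text{-stationary}.\tag{5.1}$$

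LEMMA 8. *The sequence $W_k=F(x^k)+pV(v^k)$ converges, and for large $K$*

$$\sum_{k\ge K}\sigma_k/k\le C\Gamma_K.$$

Proof. By (3.2) and Lemma 7,

$$W_{k+1}\le W_k-\beta\sigma_k/k+C\gamma_k/k+p|v^{k+1}-\bar v^{k+1}|.$$

Let $A_k\le C\Gamma_k$ be the sum of the last two terms over all indices from $k$ on. The sequence $W_k+A_k$ is nonincreasing and bounded below. Call its limit $F^*$ and put $D_k=W_k+A_k-F^*$. Then

$$D_k\downarrow0,\qquad D_{k+1}\le D_k-\beta\sigma_k/k.\tag{5.2}$$

We claim that for large $k$

$$D_k\le\beta\sigma_k+C\Gamma_k.\tag{5.3}$$

It suffices to consider indices with $\beta\sigma_k<D_k$. Along them $\sigma_k\to0$. Since $V(v^k)\le\sigma_k^2+C\gamma_k$, also $F(x^k)\to F^*$. By Lemma 2, for every $M\ge1$,

$$\Phi(x^k)\ \text{ is }\ \big(C(M\sigma_k+\gamma_k),\ \sigma_k^2+\sigma_k/M+C\gamma_k\big)\text{-stationary}.$$

Lemma 5(a), with $\eta\le1$, gives

$$D_k\le C(\eta M+1/M+\sigma_k)\sigma_k+C\Gamma_k.$$

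Choosing first $M$ large, then $\eta$ small, and then $k$ large proves (5.3).

From (5.2) and (5.3) we get $kD_{k+1}\le(k-1)D_k+C\Gamma_k$. Summation gives $D_k\le C\Gamma_k$, and (5.2) completes the proof. ∎

Non-null steps produce observations with inflated variance. The next lemma shows that there are few of them, however flat the problem is.

LEMMA 9. *Let $x^k\to x^*$, where $x^*$ is isolated in $X^*$. Put $\alpha=\nu/9$, with $\nu$ from Lemma 5(b). Then for large $K$*

$$\sum_{k=K}^{2K}|s^k|\le K^{-\alpha}.$$

Proof. Let $I$ be a block starting at $K$ with no reset after $K$, and put $\ell=\sum_{k\in I}|s^k|$.

*Part 1. Comparison with a fixed problem.* Choose $w$ with $\Phi_w(x^K)=Y^K$. By Lemma 6 and (2.5), for $k\in I$,

$$|z^k-\nabla F_w(x^k)|+|J^k-\nabla G_w(x^k)|\le C\varepsilon_K',\qquad|v^k-G_w(x^k)|\le C\varepsilon_K'\ell.\tag{5.4}$$

The factor $\ell$ in the second bound is the purpose of rule (2.2).

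Put $\widetilde W_k=F_w(x^k)+pV(v^k)$. At non-null steps $\sigma_k>\varepsilon_K/2$, while $\varepsilon_K'=o(\varepsilon_K)$. So (3.2) and (5.4) give, for $k,k+1\in I$,

$$\widetilde W_{k+1}\le\widetilde W_k-(\sigma_k-C\varepsilon_K')|s^k|\le\widetilde W_k-\tfrac12\sigma_k|s^k|.\tag{5.5}$$

*Part 2. Steps with small $\sigma_k$.* For $\varepsilon_K/2\le\sigma\le K^{-1/4}$ let

$$I_\sigma=\{k\in I:\sigma<\sigma_k\le2\sigma\}.$$

By (5.1) and Lemma 5(b), the corresponding iterates lie within $\rho=CK^{-\nu/4}$ of $x^*$. Apply Lemma 2 with $M=\rho^{-1/2}$, and then (5.4). For $k\in I_\sigma$ the data $\Phi_w(x^k)$ are $(C\sigma\rho^{-1/2},\zeta)$-stationary, where

$$\zeta=C\big(\sigma\sqrt\rho+\varepsilon_K'\ell\big).$$

Here we used $\sigma\le C\sqrt\rho$. Moreover $|\widetilde W_k-F_w(x^k)|\le4p\sigma^2\le C\zeta$.

By Lemma 4, the numbers $\widetilde W_k$, $k\in I_\sigma$, lie in at most $C$ intervals of total length at most $C\zeta$. By (5.5), any two of them differ by at least $\beta\sigma/(4K)$. Hence $I_\sigma$ has at most $C+CK\zeta/\sigma$ elements, and

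$$\sum_{k\in I_\sigma}|s^k|\le C\big(\sqrt\rho+\varepsilon_K'\ell/\sigma\big).\tag{5.6}$$

*Part 3. Summation.* By Lemma 8, the steps with $\sigma_k>K^{-1/4}$ have total length at most $CK^{1/4}\Gamma_K$. Add (5.6) over the $O(L_K)$ admissible values $\sigma=2^j\varepsilon_K/2$. We obtain

$$\ell\le CL_K\sqrt\rho+C(\varepsilon_K'/\varepsilon_K)\ell+CK^{1/4}\Gamma_K.$$

The middle term is at most $\ell/2$ for large $K$, so $\ell\le CL_KK^{-\nu/8}$. By Lemma 7, the integers in $[K,2K]$ are covered by at most $CL_K^{12}$ blocks of this kind. ∎

We can now prove the main results.

THEOREM 1. *Assume (H1)–(H3). Then wp1:*

1° *all accumulation points of $\{x^k\}$ belong to $X^*$, and $\{F(x^k)\}$ converges;*

2° $\displaystyle\frac1N\sum_{k=1}^NR(\Phi(x^k))=O(N^{-1/2}\log^{11}N)$;

3° *if an accumulation point $x^*$ is isolated in $X^*$, then $x^k\to x^*$ and*

$$R(\Phi_N(\hat x^N))=O(N^{-1/2}/\log N).$$

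Proof. By Lemma 8, $\sum_{k=K}^{2K}\sigma_k\le CK\Gamma_K$. Together with (5.1) this gives 2°.

It also shows that the longest block starting at $K$ contains an index $k$ with $\sigma_k\le C\Gamma_KL_K^{12}$. For this index $|x^k-x^K|\le CL_K^{-12}$. By (5.1), every accumulation point lies in $X^*$. In particular $V(v^k)\to0$, so $F(x^k)$ has the same limit as $W_k$. This proves 1°.

Since $s^k\to0$, the set of accumulation points is connected. In case 3° it therefore equals $\{x^*\}$. There are at most countably many isolated points, so we may regard $x^*$ as fixed. By Lemma 9, $|x^k-x^*|\le Ck^{-\alpha}$, and only $O(N^{1-\alpha})$ of the first $N$ steps are non-null.

Put

$$r^i(x)=\phi(x,\theta^i)-\Phi(x),\qquad\bar r^N=\frac1N\sum_{i=1}^Nr^i(x^*).$$

The martingale differences $\mu^i-r^i(x^*)$ are bounded by $C|x^i-x^*|$ at null steps and by $CL_i^4$ at other steps. On the event $x^k\to x^*$ we thus have

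$$\sum_i i^{-1+\alpha/2}\,E\big[|\mu^i-r^i(x^*)|^2\mid\mathcal F_i\big]<\infty.$$

The martingale convergence theorem, Kronecker's lemma and (4.1) give, wp1 on this event,

$$(k-1)e^k=\sum_{i<k}r^i(x^*)+o(k^{1/2-\alpha/4}).$$

Let $k$ be the last null step up to $N$, so that $N-k=O(N^{1-\alpha})$. Estimate (4.2) also holds for the $r^i(x^*)$. Consequently $e^k=\bar r^N+o(\varepsilon_N)$, and

$$Y^k=\Phi(\hat x^N)+\bar r^N+O(\varepsilon_N),\qquad|d(Y^k)|\le\varepsilon_k.\tag{5.7}$$

Finally, apply Hoeffding's inequality to $r^i(x)-r^i(x^*)$ at the points of a $1/N$-net of $B$. By (H2) and the Borel–Cantelli lemma, wp1 for large $N$ and all $x\in B$,

$$|\Phi_N(x)-\Phi(x)-\bar r^N|\le C\big(|x-x^*|\sqrt{L_N/N}+1/N\big).\tag{5.8}$$

Hence $\Phi_N(\hat x^N)=Y^k+O(\varepsilon_N)$, and Lemma 2 gives 3°. ∎

At a degenerate solution a small residual need not mean a comparably small distance. The second theorem compares the points themselves.

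THEOREM 2. *Assume (H1)–(H3). Let $x^*$ be an isolated point of $X^*$ at which (H4) holds, and let $\eta>0$. Let $\Omega_N$ be the event that the SAA problem for $\theta^1,\dots,\theta^N$ has a Kuhn–Tucker point $x'\in B$ with*

$$|\hat x^N-x'|\le\eta\big(|x'-x^*|+N^{-1/2}\big).$$

*Then $P(\{x^k\to x^*\}\setminus\Omega_N)\to0$ as $N\to\infty$.*

Proof. For small $w$, let $S(w)$ be the set of Kuhn–Tucker points of $(F_w,G_w)$ in the ball $U$ of Lemma 5(b). Their multipliers are bounded by Lemma 1, so

$$|x-x^*|\le C|w|^\nu\qquad\text{for }x\in S(w).\tag{5.9}$$

*Part 1. The branches of $S$.* Consider the definable set of triples $(w,t,x)$ with $w\in\mathcal E$, $t>0$, $tw$ small and $x\in S(tw)$. We show that its dimension is at most $\dim\mathcal E+1$.

By (H4), $w_z$ is a free coordinate in $\mathcal E$. Fix $t$, $w_u$ and $w_J$. Split the perturbed feasible set in $U$ into finitely many definable manifolds on which the active set is constant. At a Kuhn–Tucker point, $\nabla F(x)+tw_z$ is normal to the manifold containing $x$. So the pairs $(x,w_z)$ form a set of dimension at most $n$, as required.

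Take an analytic cell decomposition, with the variables in the order $w,t,x$, adapted also to a definable choice of multipliers. Almost every $w^0\in\mathcal E$ then has a neighborhood $\mathcal O$ and a number $t_0>0$ such that, on $\mathcal O\times(0,t_0)$, the set $S(tw)$ consists of finitely many analytic branches $x_j(w,t)$ with continuous multipliers $\lambda_j(w,t)$.

We use Puiseux's theorem with parameters [15]. It states that for a bounded analytic definable function $h$ on $\mathcal O\times(0,t_0)$ there is an integer $q\ge1$ such that $h(w,t^q)$ extends analytically across $t=0$, for all $w$ outside a closed definable set of lower dimension. Apply it to each branch, and remove the zeros of the first coefficient of $x_j-x^*$ that is not identically zero. Near almost every $w^0$, each branch then either equals $x^*$ or satisfies

$$x_j(w,t)=x^*+t^{a_j}\big(\psi_j(w)+o(1)\big)$$

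uniformly in $w$, with $\psi_j$ continuous and nonzero. Thus almost every $w^0$ admits $\delta>0$ such that, for all $j$,

$$|x_j(w'',t)-x_j(w',t)|\le\eta\,|x_j(w',t)-x^*|\quad\text{if } w',w''\in U_{2\delta}(w^0)\cap\mathcal E,\ \ 0<t<\delta.\tag{5.10}$$

Put $t=N^{-1/2}$ and $w^N=\sqrt N\,\bar r^N$. The vectors $w^N$ lie in $\mathcal E$ and converge in law to a nondegenerate Gaussian vector on $\mathcal E$. Finitely many of the open balls $\{|w-w^0|<\delta\}$ carry Gaussian measure arbitrarily close to one. It therefore suffices to prove the following: wp1 on the event $x^k\to x^*$, the event $\Omega_N$ occurs for all large $N$ for which $w^N$ lies in a given such ball.

*Part 2. The output is close to a branch.* For a triple $b=(b_z,b_u,b_J)$ put

$$b[\lambda]=(b_z+b_J^T\lambda,\ b_u,\ 0).$$

The data $\Phi_w(x)+b$ satisfy the Kuhn–Tucker conditions with multiplier $\lambda$ if and only if $\Phi_{w+b[\lambda]}(x)$ do. If $b$ vanishes in the entries of exact constraints, then $b[\lambda]\in\mathcal E$ by (H4).

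Let $k$ be as in (5.7). Since $|\bar r^N|\,|\hat x^N-x^*|=o(\varepsilon_N)$, we have $Y^k=\Phi_w(\hat x^N)$ with $w=\bar r^N+O(\varepsilon_N)$. Both $w$ and $\bar r^N$ vanish in the exact entries.

Lemma 3 gives a point $\tilde x=\hat x^N+O(\varepsilon_N)$ at which $\Phi_{\bar r^N}(\tilde x)+b$ satisfies the Kuhn–Tucker conditions. Here $b=O(\varepsilon_N)$ vanishes in the exact entries, and the multiplier is bounded. Therefore

$$\tilde x=x_j(w'',t)\qquad\text{for some } j \text{ and some } w''\in\mathcal E \text{ with } w''=w^N+O(1/L_N).$$

*Part 3. The same branch contains an SAA point.* Let $b_N(x)=\Phi_N(x)-\Phi_{\bar r^N}(x)$. On $U_\delta(w^N)\cap\mathcal E$ define

$$\Psi(w)=w^N+\sqrt N\,b_N\big(x_j(w,t)\big)\big[\lambda_j(w,t)\big].$$

This map is continuous and takes values in $\mathcal E$. By (5.8), (5.9) and $|\bar r^N|\le C\gamma_N$, its second term tends to zero uniformly. So $\Psi$ maps the ball into itself, and it has a fixed point $w'$ by Brouwer's theorem.

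By the equivalence at the start of Part 2, $x'=x_j(w',t)$ is a Kuhn–Tucker point of the SAA problem. Now (5.10) gives

$$|\hat x^N-x'|\le C\varepsilon_N+\eta|x'-x^*|,$$

and $\varepsilon_N=o(N^{-1/2})$. ∎

COROLLARY. *Assume (H1)–(H4) and $X^*=\{x^*\}$. Suppose that, with probability tending to one, the SAA problem has a single Kuhn–Tucker point $x_N$ in $B$. If $a_N(x_N-x^*)$ converges in law for some numbers $a_N=O(\sqrt N)$, then $a_N(\hat x^N-x^*)$ converges to the same law.*

Indeed, Theorem 2 gives $a_N|\hat x^N-x_N|\to0$ in probability.

As an example, take $f=x^{2q}/(2q)-\theta x$ and the exact constraint $x^2\le1$, where $q$ is a positive integer and $\theta$ is bounded, with mean zero and variance one. Then $N^{1/(4q-2)}\hat x^N$ converges in law to the real root of order $2q-1$ of a standard normal variable. The algorithm is the same for every $q$.

## 6. Conclusions

At isolated Kuhn–Tucker points of analytic problems satisfying (H2)–(H4), storing the sample and solving the SAA Kuhn–Tucker system can be replaced by a first-order recursion. The recursion stores $O(n(m+1))$ numbers and solves at most one quadratic subproblem per observation. The step scale $\beta$ has no threshold, and the penalty coefficient $p$ occurs only in the proofs.

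If each sample can be evaluated at two points, the term $\omega_k\phi(y^k,\theta^k)$ may be replaced by $k\phi(x^{k+1},\theta^k)-(k-1)\phi(x^k,\theta^k)$, as in [14]. This term is bounded and has no bias. Outside Lemma 6, (H1) was used only through definability, so both theorems then hold for globally subanalytic $F$ and $G$.

The results are asymptotic. The powers of the logarithm have not been optimized, and no claim is made for moderate sample sizes. Observations may be taken at infeasible points, and the limit need not be a minimizer. For nonisolated Kuhn–Tucker points we have proved assertions 1° and 2° of Theorem 1, but not equivalence with the SAA.
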